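\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\est}{est}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{Asymptotically exact clustering in optimal space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A streaming algorithm is asymptotically exact if it uses polylogarithmic memory and its approximation ratio converges to one on an infinite stream. Heinrich, Munteanu and Sohler proposed such algorithms for $k$-means and $k$-median, assuming that every optimal cluster grows without bound. We show that it suffices for the optimal cost with $k-1$ centers to diverge, and that this is the weakest sufficient assumption that is preserved under adding a finite prefix. Our algorithm needs only $O(kd\log n)$ bits, which is optimal. For every $\alpha>0$, their error bound can be raised to the power $\alpha$ using $(\log n)^{\max\{1,2\alpha\}+o(1)}$ bits, and no smaller exponent works in all dimensions. With one additional center, polylogarithmic memory suffices to match the optimal cost without any divergence assumption.
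\end{abstract}

\section{Introduction}
A streaming algorithm reads its input once and keeps only a small summary of it. The accuracy $\eps$ of this summary is normally chosen before the first item arrives. If the stream never ends, the memory allowance $\operatorname{polylog}(n)$ keeps growing, and one would like the error to shrink accordingly. The difficulty is that the early items were summarized when little memory was available, and the information lost then cannot be recovered.

Heinrich, Munteanu and Sohler \cite{HMS} formalized this question and studied it for frequency moments, regression and clustering. We improve their clustering theorem in its assumption, its memory and its rate of convergence, and we give a lower bound for each of the three.

\paragraph*{The model}
The input is a sequence $P=(p_1,p_2,\ldots)$ in $\mathbb R^d$, fixed in advance, and $P^{(n)}$ denotes its first $n$ points. We measure memory in bits, so the points need finite descriptions. Fix an integer $B\ge1$. All streams in this paper, including those in the lower bounds, are \emph{admissible}: each coordinate of $p_n$ has at most $B\log(2n)$ binary digits on either side of the binary point.

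\begin{definition}[\cite{HMS}]
A one-pass algorithm with $\operatorname{polylog}(n)$ memory is \emph{asymptotically exact} on $P$ if, with probability at least $1-\delta$, its solution for $P^{(n)}$ costs at most $1+o(1)$ times the optimum as $n\to\infty$.
\end{definition}

\paragraph*{Our results}
We treat $k$-median ($z=1$) and $k$-means ($z=2$) together, for $k\ge2$.

\begin{problem}[\emph{clustering}]
After each $n$, report a set $C\subset\mathbb R^d$ of at most $k$ centers that approximately minimizes $\cost(C,P^{(n)})=\sum_{i\le n}\dist(p_i,C)^z$. The minimum is denoted by $\opt_k(P^{(n)})$.
\end{problem}

Let $f(n)$ be the size of the smallest cluster in an optimal solution. The theorem of \cite{HMS} assumes $f(n)\to\infty$ and states a relative error of $O(1/\log f(n))$. Its algorithm stores $\log n$ coresets of accuracy about $1/\log n$. For coresets of size quadratic in $1/\eps$, this amounts to order $\log^4n$ bits. The same paper shows that some assumption on the stream is needed.

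Later work has concentrated on fixed $\eps$. Cohen-Addad, Woodruff and Zhou \cite{CWZ} reduced the dependence on the stream length to $\operatorname{poly}(\log\log n)$ words. The bounds in \cite{CWWZ,WWXZ} are $\tilde O(dk/\eps^{z+2})$ words, and their encodings separate the word size from $\eps$, leaving a term of $\tilde O(kd\log n)$ bits per coreset. Inserted into the scheme of \cite{HMS}, these bounds are still at least of order $\log^2n$ bits, and they do not affect the assumption. We know of no later result on asymptotically exact clustering.

Put
\[
\Phi(n)=\opt_{k-1}(P^{(n)}),\qquad F(n)=2+f(n)+\Phi(n)/d .
\]
Our main result, Theorem \ref{th:main}, gives for every $\alpha>0$ the error $O(\log^{-\alpha}F(n))$ at all times. For fixed $k,d,\delta$, the memory is $O(kd\log n)+(\log n)^{2\alpha+o(1)}$ bits. This has three consequences.

First, $\Phi(n)\to\infty$ suffices for asymptotic exactness. This follows from $f(n)\to\infty$ and is much weaker. For example, a stream that cycles through $k$ locations and has occasional remote outliers has $f(n)=1$ infinitely often, while $\Phi(n)=\Omega(n)$. An integer stream violates our assumption only if it eventually stays on at most $k-1$ locations. Conversely, \emph{every} stream with bounded $\Phi$ defeats every algorithm with $o(n)$ memory once a suitable finite prefix is added (Theorem \ref{th:tail}).

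Second, for $\alpha<1/2$ and large $n$ the algorithm uses $O(kd\log n)$ bits, the size of $O(k)$ input points. This is optimal up to a constant factor (Theorem \ref{th:space}).

Third, $\alpha=1$ gives the error bound of \cite{HMS} with $(\log n)^{2+o(1)}$ bits, and larger $\alpha$ gives faster convergence. An error of $O(\log^{-\alpha}f(n))$ requires $(\log n)^{2\alpha d/(d+16)-o(1)}$ bits (Theorem \ref{th:rate}). So $2\alpha$ is the best exponent that does not depend on the dimension.

We also show that with $k+1$ centers one can achieve cost at most $\opt_k(P^{(n)})$ on every stream and at all times (Theorem \ref{th:extra}). We do not optimize running times, and queries use exhaustive search.

Section \ref{sec:prelim} collects notation and standard tools. Section \ref{sec:coreset} constructs a compact coreset for one block of the stream. Section \ref{sec:clustering} contains the main theorem, followed by the variant with an additional center and the lower bounds. Section \ref{sec:conclusion} lists the remaining questions.

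\section{Preliminaries}\label{sec:prelim}
Logarithms are binary, $\norm\cdot$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $0<\eps,\delta<1/2$. A \emph{solution} is a nonempty set of at most $k$ centers. In the definition of $f(n)$ we use $k$ distinct centers and assign every point to a nearest one. If there are several choices, we take the one with the largest $f(n)$.

For a set $Q$ with nonnegative weights $w$, let $\cost(C,Q)=\sum_{p\in Q}w(p)\dist(p,C)^z$ and $\nu(C,Q)=\cost(C,Q)^{1/z}$. The latter is a weighted $\ell_z$-norm of the vector of distances, so Minkowski's inequality applies to it.

\begin{definition}[\cite{HM}]
A weighted set $S$ is an \emph{$\eps$-coreset} for $Q$ if $\cost(C,S)\in(1\pm\eps)\cost(C,Q)$ for all solutions $C$.
\end{definition}

Moving a single center to infinity shows that a coreset also preserves the total weight within $1\pm\eps$.

We use three standard inequalities. By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. By the Efron--Stein inequality, a function of $M$ independent variables, each of which can change it by at most $c$, has variance at most $Mc^2$. By Fano's inequality, a message from which $M$ uniform random bits can be recovered with at most $M/10$ expected errors has length $\Omega(M)$. We also need the hardness of augmented indexing.

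\begin{theorem}[\cite{BJKK}]\label{th:index}
Suppose Alice holds $x\in\{0,1\}^m$ and Bob holds $j$ and $x_{j+1},\ldots,x_m$. A randomized one-way protocol in which Bob finds $x_j$ with probability at least $2/3$ needs $\Omega(m)$ bits.
\end{theorem}

\section{Maintaining a coreset}\label{sec:coreset}
In this section the accuracy is fixed. The input consists of at most $N$ points from $\{0,\ldots,\Delta\}^d$, where $N,\Delta\ge2$. Let $L=\log(N\Delta)$ and $\ell=\log(kdL/(\eps\delta))$.

We keep a sample of bounded size and make room by doubling or deleting an unimportant point. Importance is measured by the sensitivity bound of \cite{LS}, whose use on streams appears in \cite{BFLR,CWZ}. The martingale analysis is modeled on resparsification \cite{KPPS}. Storing points as short offsets from approximate centers is an idea from \cite{CWZ,ZTHH,CWWZ,WWXZ}. To keep rounding errors from accumulating, we toss the coins of each point in advance and store exactly the digits that it may need later.

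Let $\gamma=c\eps$, $M=\lceil Kk^2d\ell/\gamma^2\rceil$ and $\rho=\gamma^2/(d(M+1))$, where $c$ is a small absolute constant and $K$ is a sufficiently large one. The algorithm has a set $U$ of indices with weights $w_i$, and a scale $\Gamma\ge0$. Let $r(w,\Gamma)$ be the largest power of two not exceeding $\max\{1,(\rho\Gamma/w)^{1/z}\}$. Let $\tilde p_i$ be $p_i$ with its coordinates rounded down to multiples of $r(w_i,\Gamma)$. We write $T$ for the weighted set of the $p_i$, $i\in U$, and $S$ for that of the $\tilde p_i$. We will always have $|U|\le M+1$, so
\begin{equation}\label{eq:round}
w_i\norm{p_i-\tilde p_i}^z\le d\rho\Gamma,\qquad |\nu(C,S)-\nu(C,T)|\le\gamma\Gamma^{1/z}.
\end{equation}

The \emph{anchors} are a set $A$ of at most $k$ points of $S$ that minimizes $V=\sum_{i\in U}w_i\lceil\dist(\tilde p_i,A)^z\rceil$. We have $V\le4\opt_k(S)$. Indeed, moving optimal centers to their nearest points of $S$ at most doubles all distances. The ceiling loses another factor of at most $2$ for $z=1$, and nothing for $z=2$.

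Assign each $\tilde p_i$ to a nearest anchor $a_i$, and let $W_i$ be the total weight assigned to that anchor. The \emph{score} of $i$ is
\[
\sigma_i=\frac{w_i\lceil\norm{\tilde p_i-a_i}^z\rceil}{V}+\frac{w_i}{W_i},
\]
where $0/0=0$. The scores sum to at most $k+1$. All ties are broken by a fixed rule.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Points $p_1,p_2,\ldots\in\{0,\ldots,\Delta\}^d$}
\KwOut{After each point $p_t$, the set $S$ rescaled to total weight $t$}
$U\gets\emptyset$, $\Gamma\gets0$\;
\For{$t=1,2,\ldots$}{
Insert $t$ into $U$ with $w_t=1$\;
\While{$|U|>M$}{
Compute the anchors and choose $i\in U$ of smallest score\;
Toss a fair coin: on heads double $w_i$, on tails delete $i$\;}
Compute the anchors and set $\Gamma\gets\max\{\Gamma,V\}$\;}
\caption{Coreset for one block}\label{alg:block}
\end{algorithm}

\begin{theorem}\label{th:block}
Algorithm \ref{alg:block} can be implemented in $O(kdL+k^2d^2\ell^2/\eps^2)$ bits such that, with probability at least $1-\delta$, its output is an $\eps$-coreset for $P^{(t)}$ for all $t\le N$. This coreset lies in $\{0,\ldots,\Delta\}^d$ and has total weight $t$.
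\end{theorem}

We first analyze the algorithm as if it stored its points exactly. We look at its state after each insertion, coin toss and update of $\Gamma$. A state is \emph{good} if $T$ is a $\frac12$-coreset for the current prefix $P^{(t)}$, and \emph{bad} otherwise. Put $\beta=224k/M$.

\begin{lemma}\label{lem:sens}
As long as all states have been good, $\Gamma\le16\opt_k(P^{(t)})$. Moreover, the index $i$ chosen for a toss satisfies $w_i\dist(p_i,C)^z\le\beta\cost(C,P^{(t)})$ for all solutions $C$.
\end{lemma}
\begin{proof}
If the bound on $\Gamma$ holds, then \eqref{eq:round} gives $\nu(C,S)\le(\frac32+16\gamma)\nu(C,P^{(t)})$. Hence $\cost(C,S)\le4\cost(C,P^{(t)})$ and $V\le16\opt_k(P^{(t)})$. Since the optimum never decreases, the bound on $\Gamma$ follows by induction.

For every $j$ assigned to the anchor $a_i$ we have
\[
\dist(p_i,C)^z\le4\left(\norm{p_i-\tilde p_i}^z+\norm{\tilde p_i-a_i}^z+\norm{a_i-\tilde p_j}^z+\dist(\tilde p_j,C)^z\right).
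\]
We average over these $j$ with weights $w_j/W_i$ and multiply by $w_i$. This gives $w_i\dist(p_i,C)^z\le4(d\rho\Gamma+\sigma_iV+\sigma_i\cost(C,S))$. It remains to use $d\rho\le1/M$ and $\sigma_i\le2k/M$.
\end{proof}

The next lemma controls one solution over a whole range of times.

\begin{lemma}\label{lem:mart}
Fix a solution $C$ and $X>0$. With probability at least $1-2e^{-\gamma^2/\beta}$, the following holds in all states up to and including the first bad one: if $X/2\le\cost(C,P^{(t)})\le X$, then $\cost(C,T)\in(1\pm5\gamma)\cost(C,P^{(t)})$.
\end{lemma}
\begin{proof}
Stop the process at the first bad state, or just before $X_t=\cost(C,P^{(t)})$ exceeds $X$. Let $x_i=\dist(p_i,C)^z$ and $y_i=w_ix_i$, where deleted points have weight zero. For $\lambda=\pm\gamma/(\beta X)$ consider
\[
Z=\exp\Big(\sum_{i\le t}\big(\lambda(y_i-x_i)-\lambda^2(y_i^2-x_i^2)\big)\Big).
\]
Only coin tosses change $Z$. Before a toss for $i$, the number $s=\lambda y_i$ satisfies $|s|\le\gamma\le1/10$ by Lemma \ref{lem:sens}. Using $\cosh x\le e^{x^2/2}$ we get
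\[
\tfrac12\big(1+e^{2s-4s^2}\big)=e^{s-2s^2}\cosh(s-2s^2)\le e^{s-s^2}.
\]
So $Z$ is a supermartingale. With the stated probability it stays below $e^{\gamma^2/\beta}$ for both signs of $\lambda$.

Let $Y=\cost(C,T)$. A point that was never tossed has $y_i=x_i$, and every other point has $y_i\le2\beta X$. Hence $\sum_i(y_i^2-x_i^2)\le2\beta XY$, and the bound on $Z$ gives $|Y-X_t|\le\gamma X+2\gamma Y$. If $X\le2X_t$, this implies $Y\le\frac32X_t$ and then $|Y-X_t|\le5\gamma X_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:block}]
Lemma \ref{lem:tests} in the appendix gives $2^{O(kd\ell)}$ test solutions. We apply Lemma \ref{lem:mart} to each of them and to every power of two $X$ between $1/4$ and $O(Nd\Delta^2/\gamma^2)$. By the choice of $M$, all these events hold with probability at least $1-\delta/2$. Then $T$ is an $O(\gamma)$-coreset up to and including the first bad state, so no state is bad. By \eqref{eq:round} and Lemma \ref{lem:sens}, $S$ is an $O(\gamma)$-coreset too. Rescaling changes its weights by a factor $1\pm O(\gamma)$, and we obtain an $\eps$-coreset if $c$ is small enough.

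We turn to the implementation. When a point arrives, we toss its coins up to the first tail. Let $u_i$ be its current number of unused heads. The weight of $i$ never exceeds $2^{u_i}w_i$, which is constant during its lifetime, and $\Gamma$ never decreases. So all future values of $\tilde p_i$ are determined by $\lfloor p_i/r_i\rfloor$, where $r_i=r(2^{u_i}w_i,\Gamma)$. As $r_i$ is a nondecreasing power of two, this vector can be maintained by dropping digits. The decisions of the algorithm use only the $\tilde p_i$ and $w_i$, so the random process is unchanged.

At the end of each round we store the last anchors exactly. For each $i\in U$ we store $u_i$, $\log w_i$, the index of $a_i$, and the offset $\lfloor p_i/r_i\rfloor-\lfloor a_i/r_i\rfloor$. At this moment $w_i\norm{p_i-a_i}^z\le2(V+d\rho\Gamma)\le4\Gamma$. So the coordinates of the offset have absolute value at most $1+8\cdot2^{u_i}/\rho$. Since $w_i\le2N$ in a good state, point $i$ takes $O(d(u_i+\ell))$ bits.

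Conditioned on the tosses used so far, the $u_i$ are independent and $\mathbb E[(3/2)^{u_i}]=2$. By Markov's inequality and a union bound, $\sum_{i\in U}u_i=O(M+\log(N/\delta))$ after every insertion, with probability at least $1-\delta/2$. The sum does not grow between insertions. Hence the state has $O(kdL+dM\ell)$ bits. Anchors and scores are found by repeated scans over it, holding $O(k)$ decoded points and $O(k)$ counters at a time. This fits into the same bound. If the bound is ever exceeded, the algorithm gives up.
\end{proof}

\section{Clustering}\label{sec:clustering}
We return to infinite streams. Fix $\alpha>0$. Hidden constants may now depend on $\alpha$ and $B$. For $j\ge0$ let
\[
N_j=2^{2^j},\qquad\eps_j=\eps_02^{-\alpha j},\qquad\delta_j=\delta2^{-j-1},\qquad R_j=\sqrt d\,(2N_j)^B,
\]
where $\eps_0=1/20$ and $N_{-1}=0$. Block $P_j$ consists of the points with index in $(N_{j-1},N_j]$. As in \cite{HMS} we keep one coreset per block, but the block boundaries are squared, as in \cite{CKLTV}.

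After scaling and shifting, Theorem \ref{th:block} applies to $P_j$ with parameters $\eps_j,\delta_j$ and $L=O(2^j)$. It yields a coreset $S_j$ with the same total weight as $P_j$, and both lie in the ball of radius $R_j$ around the origin. With probability at least $1-\delta$ all these coresets are correct at all times. We condition on this event.

Consider a query at a time $n$ in block $J$. Let $S=S_0\cup\dots\cup S_J$, and abbreviate $P=P^{(n)}$ and $\opt=\opt_k(P)$. A nonzero optimal cost, for any number of centers, is at least $\omega=(2N_J)^{-2B}/4$. We search over a grid in the cube $[-(2N_J)^B,(2N_J)^B]^d$. The grid contains all input points and is so fine that rounding moves a center by at most $\frac13\eps_J(\omega/n)^{1/z}$. Rounding an optimal solution therefore loses a factor of at most $1+\eps_J$, even if the assignment of points is kept. A grid solution takes $O(kd\log(nd))$ bits.

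Let $\est(C)$ be $\cost(C,S)$, evaluated numerically with relative error at most $\eps_J$. Let $v$ and $v'$ be its minima over grid solutions with at most $k$ and at most $k-1$ centers. A grid solution is a \emph{candidate} if $\est(C)\le2v$. Since $\eps_0=1/20$,
\begin{equation}\label{eq:const}
0.9\opt\le v\le1.16\opt,\qquad0.9\,\Phi(n)\le v'\le1.16\,\Phi(n).
\end{equation}
Likewise, every rounded optimal solution is a candidate, and every candidate has $\cost(C,P)\le3\opt$.

For $1\le j\le J$, we call a candidate $C$ \emph{$j$-safe} if at least one of the following holds:
\begin{itemize}
\item[(a)] $v'>200N_j^2R_j^z$;
\item[(b)] $\dist(c,C')^z\le v/N_j$ for every $c\in C$ and every candidate $C'$.
\end{itemize}
Every candidate is $0$-safe. Both conditions become weaker as $j$ decreases. Let $j(C)$ be the largest $j\le J$ for which $C$ is $j$-safe. In Algorithm \ref{alg:main}, $K_1$ is the constant from Lemma \ref{lem:error} below.

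\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An infinite stream $p_1,p_2,\ldots$}
\KwOut{A solution $\tilde C$ at any requested time}
\For{$j=0,1,\ldots$}{
Run Algorithm \ref{alg:block} on $P_j$ with parameters $\eps_j,\delta_j$ and keep its final state\;}
On a query, return a candidate $\tilde C$ that minimizes $\est(C)+K_1\eps_{j(C)}v$\;
\caption{Asymptotically exact clustering}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{th:main}
For every stream, with probability at least $1-\delta$, Algorithm \ref{alg:main} satisfies
\[
\cost(\tilde C,P^{(n)})\le\Big(1+O\big(\log^{-\alpha}F(n)\big)\Big)\opt_k(P^{(n)})
\]
simultaneously for all $n$. In particular, it is asymptotically exact whenever $\opt_{k-1}(P^{(n)})\to\infty$. For $n\ge2$ its memory in bits is
\[
O\Big(kd\log n+k^2d^2\log^{2\alpha}n\cdot\log^2\frac{kd\log n}{\delta}\Big).
\]
\end{theorem}

The penalty addresses a step in the argument of \cite{HMS}. That argument shows that each optimal center is near a computed center, but its estimate of the term $(***)$ needs the reverse statement. The reverse can fail: a nearly optimal solution may merge two large, nearby clusters and spend the spare center on the oldest points. The penalty allows such a solution only if its advantage exceeds the uncertainty about those points. Our proof does not rely on the theorem of \cite{HMS}.

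We first show that, unless the optimum is large, two safe candidates look alike from the early points. The comparison of $\opt_k$ with $\opt_{k-1}$ is in the spirit of the separation condition of \cite{ORSS}.

\begin{lemma}\label{lem:dist}
Let $j\ge1$, $h=N_j$ and $R=R_j$, and assume $\opt<hR^z$. If $C$ and $C'$ are $j$-safe and $\norm p\le R$, then $|\dist(p,C)-\dist(p,C')|\le6(\opt/h)^{1/z}$.
\end{lemma}
\begin{proof}
Let $c\in C$ be nearest to $p$. By symmetry it suffices to prove $\dist(c,C')\le6(\opt/h)^{1/z}$. If $C$ satisfies (b), this follows from \eqref{eq:const}. So assume (a), which gives $\Phi(n)>169h^2R^z$. Then $n\ge h$, since otherwise a single center at the origin would cost at most $hR^z$.

Assign the points of $P$ to nearest centers of $C$. We claim that $c$ receives at least $h$ points. If not, one of the first $h$ points, say $q$, is assigned to another center $c'\in C$. Since $c$ is nearest to $p$,
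\[
\norm{c-c'}\le2\norm{p-c'}\le4R+2\norm{q-c'}\le4R+2\nu(C,P).
\]
Delete $c$ and send its points to $c'$. As $\nu(C,P)\le3h^{1/z}R$, we obtain
\[
\Phi(n)^{1/z}\le\nu(C,P)+h^{1/z}\norm{c-c'}\le13h^{2/z}R,
\]
which is a contradiction.

Every point $x$ assigned to $c$ satisfies $\dist(c,C')\le\norm{c-x}+\dist(x,C')$. Taking the $\ell_z$-norm over these points gives $h^{1/z}\dist(c,C')\le\nu(C,P)+\nu(C',P)\le6\opt^{1/z}$.
\end{proof}

The error $E(C)=\cost(C,P)-\est(C)$ need not become small relative to $\opt$. However, it is almost the same for all safe candidates.

\begin{lemma}\label{lem:error}
There is a constant $K_1$ such that $|E(C)-E(C')|\le K_1\eps_jv$ whenever $C$ and $C'$ are both $j$-safe.
\end{lemma}
\begin{proof}
The blocks $j,\ldots,J$ and the numerical evaluation contribute $O(\eps_j)\opt$ to each error. This settles $j=0$. For $j\ge1$ let $h=N_j$, $R=R_j$, $Q=\bigcup_{i<j}P_i$ and $Q'=\bigcup_{i<j}S_i$. Both sets have total weight $t=\sqrt h$ and lie in the ball of radius $R$. We have to bound
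\begin{equation}\label{eq:four}
\cost(C,Q)-\cost(C,Q')-\cost(C',Q)+\cost(C',Q').
\end{equation}
Each of the four terms is $O(\opt)$.

Suppose $\opt\ge hR^z$. Both $\nu(C,Q)$ and $\nu(C,Q')$ are within $t^{1/z}R$ of $t^{1/z}\dist(0,C)$. So they differ by at most $2(t\opt/h)^{1/z}$, and the same holds for $C'$.

Suppose $\opt<hR^z$. By Lemma \ref{lem:dist}, $\nu(C,Q)$ and $\nu(C',Q)$ differ by at most $6(t\opt/h)^{1/z}$, and the same holds for $Q'$.

In either case we pair the terms of \eqref{eq:four} accordingly and use $|x^z-y^z|\le2|x-y|\max\{x,y\}^{z-1}$. This bounds its absolute value by $O((t/h)^{1/z})\opt=O(N_j^{-1/4})\opt=O(\eps_j)\opt$. The claim follows from \eqref{eq:const}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $\opt=0$, every candidate is optimal. Otherwise let $C^*$ be the rounding of the optimal solution that defines $f(n)$. Put $\eps^*=\eps_{j(C^*)}$ and $\tilde\eps=\eps_{j(\tilde C)}$. We apply Lemma \ref{lem:error} at the smaller of the two levels. Together with the choice of $\tilde C$, it gives
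\begin{align*}
\cost(\tilde C,P)-\cost(C^*,P)&=\est(\tilde C)-\est(C^*)+E(\tilde C)-E(C^*)\\
&\le K_1v(\eps^*-\tilde\eps)+K_1v\max\{\eps^*,\tilde\eps\}\le2K_1\eps^*v.
\end{align*}
Hence $\cost(\tilde C,P)\le(1+O(\eps^*))\opt$.

It remains to bound $\eps^*$. Every $c\in C^*$ inherits at least $f(n)\ge1$ points from the optimal assignment. As at the end of Lemma \ref{lem:dist}, every candidate $C'$ satisfies
\[
f(n)^{1/z}\dist(c,C')\le(1.05\opt)^{1/z}+(3\opt)^{1/z},
\]
and so $\dist(c,C')^z\le9v/f(n)$. Suppose that $C^*$ is not $j$-safe for some $j\le J$. The failure of (b) gives $f(n)<9N_j$, and the failure of (a) gives $\Phi(n)\le223N_j^2R_j^z$. Thus $\log F(n)=O(2^j)$. Also, $\log F(n)=O(2^J)$ always holds, because $f(n)\le n$ and $\Phi(n)\le nR_J^z$. So whether or not $j(C^*)=J$, we have $\log F(n)=O(2^{j(C^*)})$. This means $\eps^*=O(\log^{-\alpha}F(n))$.

Block $j$ uses $O(kd2^j+k^2d^24^{\alpha j}(j+\log(kd/\delta))^2)$ bits. These bounds grow geometrically and $2^J\le2\log n$, so their sum is as claimed. A query consists of a constant number of nested loops over grid solutions and stored points, and it fits into the same space.
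\end{proof}

\subsection{Modifications for one additional center}
One additional center saves enough to pay for the errors in all blocks, whatever the stream does.

\begin{lemma}\label{lem:gain}
Let $Q$ consist of at most $N$ points, $N\ge2$, and let $C$ be a solution. Adding a suitable center to $C$ lowers $\cost(C,Q)$ by $\Omega(\cost(C,Q)/(kd\log N))$.
\end{lemma}
\begin{proof}
Move the origin to the center of the most expensive cluster, and let $r_1\ge r_2\ge\cdots$ be the norms of its points. Comparison with the harmonic sum gives an $i$ with $ir_i^z=\Omega(\cost(C,Q)/(k\log N))$. Choose $s\in\{\pm1\}^d$ uniformly and put $c=r_is/(2d)$. We have $\mathbb E\langle p,s\rangle^2=\norm p^2$ and $\mathbb E\langle p,s\rangle^4\le3\norm p^4$. By symmetry and the Paley--Zygmund inequality, $\langle p,s\rangle\ge\norm p/2$ with probability at least $3/32$. For $\norm p\ge r_i$ this implies $\norm p^2-\norm{p-c}^2\ge r_i\norm p/(4d)$. For either $z$, the point $p$ then saves at least $r_i^z/(8d)$. Taking expectations over the $i$ farthest points proves the claim.
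\end{proof}

\begin{theorem}\label{th:extra}
There is an algorithm with $\operatorname{poly}(k,d,\log n,\log(1/\delta))$ bits that on every stream, with probability at least $1-\delta$, reports for all $n$ at most $k+1$ centers of cost at most $\opt_k(P^{(n)})$.
\end{theorem}
\begin{proof}
Maintain the coresets with a fixed $\alpha>1$ and $\eps_0=c_0/(kd)$, where $c_0$ is a small constant. Multiply the weights of $S_j$ by $1/(1-\eps_j)$. We build these coresets for $k+1$ centers, so every set $C$ of at most $k+1$ centers satisfies
\[
\cost(C,P)\le\cost(C,S)\le\cost(C,P)+3\sum_j\eps_j\cost(C,P_j).
\]
Return a set $\tilde C$ of at most $k+1$ grid points that minimizes $\est$. If $\opt=0$, its cost is zero.

Otherwise let $C^*$ be optimal for $k$ centers, and let $g$ be the largest saving on $P$ obtainable by adding a center $c$. Lemma \ref{lem:gain} gives $\cost(C^*,P_j)=O(kd2^jg)$. Since $\alpha>1$, the sum $\eta=\sum_j\eps_j\cost(C^*,P_j)$ is $O(c_0g)$. Rounding $C^*\cup\{c\}$ to the grid and evaluating numerically cost $O(\eps_J)\opt=O(\eta)$. Therefore
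\[
\cost(\tilde C,P)\le\cost(C^*\cup\{c\},S)+O(\eta)\le\opt-g+O(c_0g)\le\opt.\qedhere
\]
\end{proof}

\subsection{Lower bounds on clustering}
From here on $P$ is again the infinite stream. All bounds hold for randomized algorithms, both values of $z$, and all fixed $k\ge2$ and $d\ge1$. We begin by describing the streams that our assumption excludes.

We will use a compactness argument. Every sequence of solutions has a subsequence along which each center converges or escapes to infinity. We call the set of finite limits a \emph{limit solution}. Along that subsequence, the cost on each fixed prefix converges to the cost of the limit solution.

\begin{lemma}\label{lem:structure}
If $\Phi$ is bounded, then $P$ is bounded, and there is a set $A$ of at most $k-1$ accumulation points of the sequence $P$ with $\cost(A,P)<\infty$. Moreover, $f$ is bounded.
\end{lemma}
\begin{proof}
A limit solution $A$ of optimal $(k-1)$-clusterings has finite cost on $P$, so $\dist(p_i,A)\to0$. A point of $A$ that is not an accumulation point serves only finitely many $p_i$, and we can delete it.

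Suppose $f(n)\to\infty$ along a subsequence. The corresponding optimal centers $c$ satisfy $f(n)^{1/z}\dist(c,A)\le2\nu(A,P)$, so they all approach $A$. Considering fixed prefixes gives $\sup_n\opt_k(P^{(n)})\ge\cost(A,P)$. But $f(n)\ge1$ requires $k$ distinct input points, so one of them lies outside $A$. Adding it to $A$ lowers the cost, a contradiction.
\end{proof}

In particular, $f(n)\to\infty$ implies $\Phi(n)\to\infty$. The next proof follows \cite{HMS} in letting Bob continue the stream until the output reveals an exact answer. Here the continuation is an arbitrary prescribed stream.

\begin{theorem}\label{th:tail}
Let $P$ be any stream with bounded $\Phi$. For every algorithm that uses $o(n)$ bits there is a finite sequence $Q$ such that, on $Q$ followed by $P$, its approximation ratio tends to one with probability less than $2/3$.
\end{theorem}
\begin{proof}
Suppose there is no such $Q$. We solve augmented indexing. Take $A$ from Lemma \ref{lem:structure}, let $R$ bound the norms in $P$ and $A$, and fix an integer $s>R+2$. Let $e$ be the first unit vector and $q_i=s(m+i)e$.

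Alice inserts $5skm$ copies of the origin, which makes all later points admissible. For $i=1,\ldots,m$ she then inserts two copies of $q_i$ if $x_i=1$, and two copies of the origin otherwise. She sends the memory, which has $o(m)$ bits.

Bob knows $r=2\sum_{i>j}x_i$. He puts $b=s(2m+2j-1)e$ and $H=\{-3sie:1\le i\le k-1-|A|\}$. For a large number $W$, he inserts $W$ copies of every point of $H\cup\{b\}$, then $W+r+1$ copies of $b+e$, and then $P$.

Let $G$ be the multiset of the inserted copies of $b$, $b+e$ and the $q_i$ with $i\ge j$. It has a unique best single center $c^*$. For $z=2$ this is the centroid. For $z=1$ it is the median, which is $b$ if $x_j=1$ and $b+e$ otherwise. In both cases the two values of $x_j$ give two different points, and Bob can compute both.

Let $\Lambda$ be the cost of $A$ on all points other than $G$ and the copies of $H$. It is finite and independent of $W$. The optimum of every prefix is at most
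\[
V=\Lambda+\cost(\{c^*\},G)\le\Lambda+\cost(\{b\},G)<2W,
\]
where the last inequality holds for all $x$ and $j$ if $W$ is large enough. In particular, both possible values of $c^*$ are within distance $2$ of $b$.

Assume that the ratio tends to one, and let $C$ be any limit solution of the outputs. Its cost on the whole stream is at most $V$. Finite cost forces $A\subseteq C$, and $V<2W$ forces a center within distance $2$ of each point of $H\cup\{b\}$. This accounts for all $k$ centers. Since $\norm{q_i-b}-\norm{q_i}=s(2j-1-2i)$ and $s>R+2$, the center $c$ near $b$ serves exactly $G$. The points counted in $\Lambda$ are served by $A$. Hence $\Lambda+\cost(\{c\},G)\le V$, and so $c=c^*$.

Thus the distance from $c^*$ to the output tends to zero, while the distance from the other possible value does not. Bob, whose computation is unrestricted, learns $x_j$ with probability at least $2/3$. For large $m$ this contradicts Theorem \ref{th:index}.
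\end{proof}

Adding a prefix preserves $\Phi(n)\to\infty$. By Theorems \ref{th:main} and \ref{th:tail}, these streams therefore form the unique largest class that is closed under adding finite prefixes and has an asymptotically exact algorithm with $\delta\le1/3$. Next we bound the memory that is needed on this class.

\begin{theorem}\label{th:space}
An algorithm that is asymptotically exact on all streams with $\Phi(n)\to\infty$ uses, in the worst case, more than $\frac14(k-1)d\log n$ bits at every sufficiently large time $n$.
\end{theorem}
\begin{proof}
Otherwise choose a rapidly increasing sequence of times $n_i$ at which it uses at most that much. The $k-1$ positions ending at $n_i$ receive independent uniform integer points from $[n_i/4,n_i/2]^d$. All other positions hold the origin. Every such stream is unbounded, so $\Phi(n)\to\infty$ by Lemma \ref{lem:structure}.

If the $n_i$ grow fast enough, the origin and the $k-1$ newest points form a solution of cost at most $n_i^{1/4}/2$ at time $n_i$. A $2$-approximation must then have a center within $n_i^{1/4}$ of each new point. For large $i$, a fixed solution does so with probability at most $(k\cdot O(n_i^{-3/4})^d)^{k-1}\le n_i^{-(k-1)d/2}$. For fixed coins the algorithm has $O(n_i^{(k-1)d/4})$ possible outputs. So its probability of giving a $2$-approximation at time $n_i$ tends to zero. The ratio therefore converges to one with probability zero, and by averaging this also holds for some fixed stream.
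\end{proof}

Finally we consider the rate. Harmonic analysis gives lower bounds for sketches of sums of functions such as $(\langle u,p\rangle-\theta)_+$ in small dimension; see \cite{LLW}. We use a simple Fourier version of this idea. The additional task is to obtain the values of these sums from an algorithm that only reports centers.

\begin{theorem}\label{th:rate}
Suppose that for every stream and every $n$, with probability at least $2/3$, an algorithm has relative error $O(\log^{-\alpha}(2+f(n)))$ at time $n$, with a constant independent of the stream. Then it uses $\Omega\big((\log n)^{2\alpha d/(d+16)}/\log\log n\big)$ bits on some stream of length $n$.
\end{theorem}
\begin{proof}
Constants may depend on $k$ and $d$, and $n$ is large. Let $\eps=\Theta(\log^{-\alpha}n)$ be the error guaranteed when $f(n)\ge\lfloor\sqrt n\rfloor$. Let $K_0$ be a large constant and $h$ a power of two, and put
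\[
M=h^d,\qquad R=K_0h^2,\qquad W=MR^2 .
\]
Choose $h$ maximal subject to $\eps\le M^{-1/2}R^{-4}$. Then $M=\Theta(\eps^{-2d/(d+16)})$. The constants in the error estimates below do not depend on $K_0$.

One unit of weight stands for $\lfloor\sqrt n\rfloor$ copies of a point, and costs are measured in these units. The stream begins with $\operatorname{polylog}(n)$ copies of the origin. They make the later points admissible and affect the costs only by $n^{-\Omega(1)}$.

Alice holds a uniformly random subset $X$ of $\{0,\frac1h,\ldots,\frac{h-1}h\}^d$ and inserts its points with weight $1$. She sends the states of $O(\log M)$ independent runs. For a unit vector $u$ and $|\theta|\le2\sqrt d$, let
\[
H(u,\theta)=\sum_{p\in X}(\langle u,p\rangle-\theta)_+ .
\]
We show that Bob can estimate each such value with root mean square error $O(\sqrt M/R)$, and then that he can recover most of $X$.

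\emph{A comparison query.} Bob chooses points $o$ and $b$ with $O(\log R)$ digits per coordinate, within distance $1/R$ of $(\theta-R)u$ and $(\theta+R)u$ respectively. Let $b'=2o-b$ and $D=\norm{b-o}^z$. He inserts $b$ with weight $W$ and $b'$ with a weight $W'\in[W,W+M]$. He fills the stream up to length $n$ with nearly equal numbers of copies of $o$ and of $k-2$ remote points. The remote points have norm $O(R)$ and are at least $100R$ from the origin and from each other.

The optimum is $O(WD)$, while each of the $k-1$ filling locations has weight $\Omega(\sqrt n)$. So every $2$-approximation has a center within $n^{-\Omega(1)}$ of each of them. Moving these centers onto the locations raises the cost by at most $n^{-\Omega(1)}$. With $\psi(p,c)=(\norm{p-o}^z-\norm{p-c}^z)_+$, the remaining center $c$ then saves
\[
g(c)=W\psi(b,c)+W'\psi(b',c)+\sum_{p\in X}\psi(p,c).
\]
In a $(1+\eps)$-approximation, $g(c)\ge\max g-\eta$, where $\eta=O(\eps WD)\le MD$.

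Since $o$ is the midpoint of $b$ and $b'$, at most one of the first two terms of $g(c)$ is positive. The third term is at most $MD$, and $\max g\ge W'D$. It follows that $\norm{c-b}^z$ or $\norm{c-b'}^z$ is at most $2MD/W=O(1)$. This applies in particular to optimal solutions. All their clusters therefore have at least $\lfloor\sqrt n\rfloor$ points, so the guarantee $\eps$ does apply. Define
\[
G=\max_c\Big(W(D-\norm{c-b}^z)+\sum_{p\in X}\psi(p,c)\Big)\in[WD,(W+M)D].
\]
Both $G$ and $W'D$ are at most $\max g$. If $c$ is near $b$, then $g(c)\le G$, so $G\ge W'D-\eta$. If $c$ is near $b'$, no point of $X$ saves anything, so $g(c)\le W'D$ and $G\le W'D+\eta$.

Bob tries values of $W'$ with spacing $\Theta(\eps W)$ and takes the majority over the runs for each. There are $\operatorname{poly}(M)$ such values. He thus finds $G$ within $O(\eps WD)$, except with probability $M^{-c'}$ for a constant $c'$ of our choice. He keeps his estimate in the range of $G$, so failures contribute negligibly to its mean square error.

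\emph{From $G$ to $H$.} The function $c\mapsto\sum_{p\in X}\psi(p,c)$ has Lipschitz constant $O(MR^{z-1})$. Comparing with $c=b$ shows that a maximizer in the definition of $G$ equals $b$ if $z=1$, and is within $O(1/R)$ of $b$ if $z=2$. Let $\kappa=2zR^{z-1}$. For $\norm{c-b}=O(1/R)$, expanding $\norm{p-\theta u\pm Ru}^z$ gives
\[
\psi(p,c)/\kappa=(\langle u,p\rangle-\theta)_++O(1/R).
\]
Hence $\Psi=(G-WD)/\kappa-H(u,\theta)$ changes by $O(1/R)$ when one point enters or leaves $X$. By the Efron--Stein inequality its variance is $O(M/R^2)$. Bob knows $\mathbb E\Psi$, so he evaluates $(G-WD)/\kappa-\mathbb E\Psi$ with his estimate of $G$. As an estimate of $H(u,\theta)$, this has root mean square error $O(\sqrt M/R+\eps MR^3)=O(\sqrt M/R)$.

\emph{Recovering $X$.} Fix a smooth function $\chi$ that is $1$ on $[-\sqrt d,\sqrt d]$ and vanishes outside $[-2\sqrt d,2\sqrt d]$. For $\xi\in2\pi\{0,\ldots,h-1\}^d$ write $\xi=\norm\xi u$, and let $\varphi(s)=\chi(s)e^{\mathrm i\norm\xi s}$. Since $\varphi(s)=\int\varphi''(\theta)(s-\theta)_+\,d\theta$,
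\[
\sum_{p\in X}e^{\mathrm i\langle\xi,p\rangle}=\int\varphi''(\theta)H(u,\theta)\,d\theta,\qquad\int|\varphi''|=O(h^2).
\]
By Minkowski's integral inequality, Bob obtains every discrete Fourier coefficient of the indicator vector of $X$ with mean square error $O(h^4M/R^2)=O(M/K_0^2)$. By Parseval's identity, the inverse transform has expected total squared error $O(M/K_0^2)$. For large $K_0$, rounding it recovers the indicator vector with at most $M/10$ expected errors. So the message has $\Omega(M)$ bits, and a single run needs $\Omega(M/\log M)$ bits.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Among assumptions that are preserved under adding a prefix, divergence of $\opt_{k-1}$ is exactly what asymptotically exact $k$-means and $k$-median require. Under this assumption the space complexity is $\Theta(kd\log n)$ bits. For the rate $\log^{-\alpha}F(n)$, the best dimension-independent exponent of $\log n$ in the memory is $\max\{1,2\alpha\}$. Our bounds do not determine the exponent for a particular $d$ when $\alpha>1/2$, and we have not optimized the factor $k^2d^2$ in Theorem \ref{th:main}. It would also be useful to compute the penalized solution without exhaustive search.

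\section{Appendix}
We use the notation of Section \ref{sec:coreset}. The nets below are a form of the exponential grids of \cite{HM}.

\begin{lemma}\label{lem:tests}
There is a family of $2^{O(kd\ell)}$ test solutions, determined by the input sequence, with centers of norm $O(\sqrt d\Delta/\gamma)$ and the following property. Let $T$ be a nonnegative reweighting of a prefix $P^{(t)}$. Suppose that $\cost(C,T)\in(1\pm5\gamma)\cost(C,P^{(t)})$ for every test $C$ with $\cost(C,P^{(t)})\ge1/4$. Then $T$ is an $O(\gamma)$-coreset for $P^{(t)}$.
\end{lemma}
\begin{proof}
Let $R=\sqrt d\Delta$. The first test is a single center of norm $R/\gamma$. It shows that $T$ has total weight $(1\pm O(\gamma))t$. This handles all $C$ with $\dist(0,C)\ge R/\gamma$. In every other solution, the centers of norm larger than $3R/\gamma$ serve no point and can be removed.

Let $D$ be the set of the first $k$ distinct input points, or of all of them if there are fewer. For each $p\in D$, we add the test obtained from $D$ by replacing $p$ with $(-1,\ldots,-1)$. As long as $P^{(t)}$ has at most $k$ distinct points, the cost of this test is the weight at $p$ times a fixed number that is at least $1$. So $T$ preserves the weight at every location within $1\pm5\gamma$, which suffices.

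At all later times, $1/4\le\opt_k(P^{(t)})\le NR^z$. Split these times into $O(\log(NR))$ phases in each of which the optimum grows by a factor of at most $2$. For a given phase, let $A$ be optimal at its last time. Around each point of $A$ take the balls of radius $2^i/N$, for $i=0,1,\ldots$, until the radius exceeds $4R/\gamma$. Choose a $(\gamma2^{i-1}/N)$-net in each ball. The union of these nets has $k\cdot O(1/\gamma)^d\cdot O(\log(NR/\gamma))$ points. Every $c$ of norm at most $3R/\gamma$ has a net point $c'$ with
\[
\norm{c-c'}\le\gamma(\dist(c,A)+1/N).
\]
We add $A$ and all solutions made of net points as tests. Over all phases, there are $2^{O(kd\ell)}$ of them.

Let $C'$ be the resulting rounding of a solution $C$. For any $p$ and any $c\in C$, the triangle inequality gives
\[
\dist(c,A)\le\min\{\norm{p-c},\norm{p-c'}\}+\norm{c-c'}+\dist(p,A).
\]
Hence $\norm{c-c'}\le2\gamma(\min\{\norm{p-c},\norm{p-c'}\}+\dist(p,A)+1/N)$. Applying this to the pair that contains the point of $C\cup C'$ nearest to $p$ gives
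\[
|\dist(p,C)-\dist(p,C')|\le2\gamma\big(\dist(p,C')+\dist(p,A)+1/N\big).
\]
Both $P^{(t)}$ and $T$ have total weight at most $2N$. So for $Q\in\{P^{(t)},T\}$,
\[
|\nu(C,Q)-\nu(C',Q)|\le2\gamma\big(\nu(C',Q)+\nu(A,Q)+2\big)=O(\gamma)\,\nu(C',P^{(t)}).
\]
The last step uses the tests $A$ and $C'$, together with $\cost(A,P^{(t)})\le2\opt_k(P^{(t)})$ and $\opt_k(P^{(t)})\ge1/4$. Since $T$ passes the test $C'$, it follows that $\cost(C,T)\in(1\pm O(\gamma))\cost(C,P^{(t)})$.
\end{proof}

\end{document}
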